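# Identifying Arbitrary Latent Hierarchical Causal Structure with Trace Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based methods find a group of latent variables, called a cover, only when it forms a bottleneck, and they return a Markov equivalence class. We show that both limitations disappear when the covers are large and their coefficient matrices are oriented independently, as the trace method postulates. For any directed acyclic graph of covers and generic spectra, the true graph is the unique smallest graph that reproduces finitely many limiting traces of the measured covariance. The only exception is unavoidable: latent covers attached to the rest of the graph through a single cover merge into its noise. No pure children, layers, rank deficiency or non-Gaussianity are needed, and two measured covers suffice at any depth. Every edge direction is identified, as is the relative cardinality of every nondegenerate latent cover with at least two child covers.

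## 1 Introduction

When measured variables are driven by several levels of hidden causes, one would like to recover those levels and the causal relations among them. One line of work uses only the covariance. It began with latent trees (Pearl, 1988) and measurement models (Silva et al., 2006). Huang et al. (2022) extended it to hierarchies whose nodes are groups of latent variables, called *covers*, with multiple paths between nodes. A second line uses non-Gaussian noise (Adams et al., 2021; Dai et al., 2026).

Rank-based methods detect a cover through the rank deficiency it causes, so the cover must be smaller than what it generates. Huang et al. require $k+1$ pure children and $k+1$ further neighbors for a cover of size $k$. Many edges also remain unoriented. They sought the mildest structural conditions for identification, and proposed higher-order statistics to resolve the remaining ambiguity.

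To see the difficulty, let $X_1,X_2$ be groups of measured variables and let $L_1,L_2$ be latent covers:

$$\text{(a) } X_1\leftarrow L_1\to X_2,\qquad \text{(b) } X_1\leftarrow L_1\to L_2\to X_2,\qquad \text{(c) } X_1\leftarrow L_1\leftarrow L_2\to X_2. \tag{1}$$

If each latent cover is as large as $X_1$ and $X_2$ together, none of these graphs entails any rank constraint.

We study large covers, as suggested by applications to voxels and pixels. We replace structural assumptions by the postulate behind the trace method (Janzing et al., 2010; Zscheischler et al., 2011): the singular vectors of different mechanisms are unrelated. We then ask which latent covers can be located and counted, and which edges can be found and oriented. Our contributions are as follows.

- **The graph.** For generic spectra, the whole directed graph is identified once the parts that act as the noise of a single cover are removed. No other structural condition is needed, and this one is necessary (Theorem 6 and Corollary 7).
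- **The cardinalities.** The relative size of each nondegenerate latent cover with at least two child covers is identified, even if it exceeds the number of measured variables (Theorem 8).
- **Estimation.** The graph can be recovered consistently from fewer samples than measured variables (Theorem 9).

These results are asymptotic in the cover sizes, so they do not replace rank methods for small covers. The trace method handles two groups and can detect a confounder. We know of no earlier result that recovers an arbitrary latent graph, with all its directions, from one covariance matrix.

Section 2 defines the model, Section 3 gives the identification procedure, and Section 4 states the guarantees. Related work and all proofs are in the appendix.

## 2 Wide Latent Hierarchical Causal Model

**Definition 1 (Linear Model over Covers).** Let $\mathcal G$ be a finite directed acyclic graph (DAG) whose vertices $v\in\mathbf V$ are called covers. The covers in $\mathbf X\subseteq\mathbf V$ are measured, and every latent cover has a measured descendant. Cover $v$ carries a vector $V_v\in\mathbb R^{d_v}$ with

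$$V_v=\sum_{u\in Pa(v)}A_{uv}V_u+\varepsilon_v ,$$

where the noise vectors are independent, with mean zero and covariances $\Omega_v$. The number of measured variables is $m=\sum_{x\in\mathbf X}d_x$. We keep $\mathcal G$ fixed and let $m\to\infty$ with $d_v/m\to n_v\in(0,\infty)$. We call $n_v$ the *relative cardinality* of $v$.

If the noise coordinates are independent and the measured covers are leaves, this is the model of Huang et al. with adjacent covers fully connected. We also allow measured covers to have children. The partition of the measured variables into covers is given. We write $u\preceq v$ if $u=v$ or $u$ is an ancestor of $v$.

**Definition 2 (Mechanisms and Routes).** Add a source $\circ$ with a *noise edge* $\circ\to v$ for every cover. Add a terminal $\bar x$ with an *output edge* $x\to\bar x$ for every measured cover. The set $\mathcal E$ of *mechanisms* consists of the edges of $\mathcal G$ and the noise edges. The *size* of $\mathcal G$ is $|\mathcal E|$. A *route* is a directed path from $\circ$ to a terminal. Two distinct edges are *linked* if some route contains both.

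**Condition 1 (Independent Orientations).** Each coefficient matrix has the form $A_e=U_eS_eW_e^\top$, where all $U_e,W_e$ are independent Haar orthogonal matrices. The matrices $S_e$ and $\Omega_v$ are deterministic or independent of these rotations, and have uniformly bounded norms. The eigenvalue distributions of $A_eA_e^\top$ and $\Omega_v$ converge in probability to fixed laws $\mu_e$ and $\mu_{\circ v}$ with positive means.

The matrices are drawn once, and $\Sigma$ denotes the resulting covariance of the measured variables. The laws $\mu_e$, $e\in\mathcal E$, are unknown and are not restricted to a parametric family.

**Definition 3 (Reduced Graph).** $\mathcal G$ is *reduced* if, for every cover $v$, each connected component of the undirected graph $\mathcal G-v$ contains a measured cover.

Suppose a component $H$ of $\mathcal G-v$ is entirely latent. Every cover in $H$ is then an ancestor of $v$, so no edge enters $H$. We can delete $H$ and add its contribution to $\varepsilon_v$ without changing the measured variables. Repeating this gives the *reduction* of $\mathcal G$.

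**Example 1.** The graphs in (1) are reduced. So is a hierarchy of any depth with two covers per level, in which each cover points to both covers of the next level and only the last level is measured. Adding edges that skip levels keeps it reduced.

Our last condition plays the role of faithfulness. Let $\mathbb Q(n)$ be the field generated by the $n_v$.

**Condition 2 (Generic Spectra).** The moments $\int\lambda^j\,d\mu_e$, for $e\in\mathcal E$ and $j\ge1$, satisfy no nonzero polynomial equation over $\mathbb Q(n)$.

There are countably many such equations. Condition 2 therefore holds almost surely under any prior for which each finite list of moments has a joint density. One example is $\mu_e=\sum_{i\ge1}2^{-i}\delta_{\lambda_{e,i}}$ with independent $\lambda_{e,i}$ uniform on $[1,2]$. The $n_v$ need not be generic. To identify the graph, it will be enough to avoid a single equation.

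## 3 Structure Identification with Trace Constraints

Give each measured cover a weight $z_x$. Let $Z$ be the diagonal matrix equal to $z_x$ on the coordinates of $x$. Our statistics are the homogeneous polynomials $M_k$ and their formal generating series $T$:

$$M_k(z)=\lim_{m\to\infty}\frac1m\operatorname{Tr}(Z\Sigma)^k,\qquad T(z)=\sum_{k\ge1}\frac{M_k(z)}k .$$

The following theorem relates them to the graph. Put $z_v=0$ for latent $v$.

**Theorem 1 (Trace Equations).** *Assume Condition 1. Each mechanism has a series $\Lambda_e(t)=\sum_{j\ge1}c_{e,j}t^j/j$, with $c_{e,1}>0$, such that the following hold.*

1. *The numbers $c_{e,1},\dots,c_{e,j}$ and the first $j$ moments of $\mu_e$ are polynomial functions of each other over $\mathbb Q(n)$.*
2. *Put $p_\circ=1$, and put $y_e=p_uq_v$ for a mechanism $e=(u\to v)$. The system*

$$\begin{aligned}\tau_v&=\sum_{e=(u\to v)\in\mathcal E}p_u\Lambda_e'(y_e), & p_v&=\frac{n_v\tau_v}{1-\tau_v\gamma_v},\\ \gamma_v&=z_v+\sum_{e=(v\to w)\in\mathcal E}q_w\Lambda_e'(y_e), & q_v&=\frac{n_v\gamma_v}{1-\tau_v\gamma_v}\end{aligned}\qquad(v\in\mathbf V)\tag{2}$$

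*has a unique solution in formal power series in $z$ with $q_v(0)=\gamma_v(0)=0$. The limits $M_k$ exist in probability, and $\partial T/\partial z_x=p_x$ for all $x\in\mathbf X$.*

Let $\pi(u,v)$ be the sum, over directed paths from $u$ to $v$, of the product of the $c_{e,1}$ on the edges and the $n_w$ on the vertices. Endpoints are included, and $n_\circ=1$. The lowest-order terms of (2) give

$$p_v(0)=\pi(\circ,v),\qquad q_v=\ell_v+\text{higher terms},\qquad \ell_v=\sum_{x\in\mathbf X}\pi(v,x)z_x. \tag{3}$$

**Definition 4 (Formal Model).** A *formal model* is a graph as in Definition 1 with complex parameters $n_v,c_{e,j}$, such that all $n_v$, all $c_{e,1}$, and all $\pi(u,v)$ with $u\preceq v$ are nonzero. Here $u=\circ$ is allowed. Its series $T$ is defined by (2), $T(0)=0$ and $\partial T/\partial z_x=p_x$.

Appendix A.3 shows that this $T$ exists. Every model satisfying Condition 1 gives a formal model. The coefficients of $M_k$ are polynomials over $\mathbb Q$ in the $n_v$ and the $c_{e,j}$ with $j\le k$.

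**Algorithm 1 (Discovery with Trace Constraints).** The inputs are an $N\times m$ data matrix $Y$, an order $K$, a bound $B$ and a tolerance $\epsilon$.

- **Phase I: Estimating traces.** For each $z\in\{1,\dots,K+1\}^{\mathbf X}$, let $H=YZY^\top$ and let $H_+$ be its strictly upper triangular part. For $k\le K$, compute the estimator of Kong and Valiant (2017):
$$\widehat M_k(z)=\frac{\operatorname{Tr}(H_+^{k-1}H)}{m\binom Nk}.$$
- **Phase II: Finding the smallest graph.** Go through the graphs of size at most $B$ in order of size. Return the first one with real parameters $n_v,c_{e,1}\in[1/B,B]$ and $|c_{e,j}|\le B$ that match all these estimates to within $\epsilon$.

## 4 Theoretical Results

Throughout this section, the true graph $\mathcal G$ is connected and has at least two measured covers. Competing graphs have the same measured covers and are otherwise arbitrary.

The argument has three parts. Changing the spectrum of a mechanism $e$ changes $T$, to first order, by an arbitrary function of the single series $y_e$, and this identifies the mechanisms. The effect of one mechanism on the series of another shows whether the two are linked. Finally, the linked pairs determine the graph.

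To compare with a competing model, which need not vary smoothly with the true one, we use derivations in place of perturbations. A *derivation* is an additive map $D:\mathbb C\to\mathbb C$ with $D(ab)=aDb+bDa$. It acts on power series coefficient by coefficient. We say that $D$ is *supported on* a mechanism $b$ if $Dn_v=0$ for all $v$ and $D\Lambda_e=0$ for all $e\ne b$. Derivations in characteristic zero can be prescribed freely on algebraically independent elements. Hence Condition 2 implies:

$$\text{for all } b\in\mathcal E\text{ and }\varphi\in t\,\mathbb C[[t]],\text{ some } D \text{ supported on } b \text{ has } D\Lambda_b=\varphi. \tag{4}$$

Let $\mathfrak m$ be the ideal of series in $\mathbb C[[z]]$ with no constant term.

**Lemma 2 (Response to a Mechanism).** *The following hold in every formal model.*

*(a) For every derivation $D$,*
$$DT=\sum_{e\in\mathcal E}(D\Lambda_e)(y_e)-\sum_v(Dn_v)\log(1-\tau_v\gamma_v).$$

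*(b) Fix $b=(u\to v)\in\mathcal E$. There are series $P_s,Q_s$ for $s\in\mathbf V$, and $\Gamma_{ab}$ for $a\in\mathcal E$, such that every $D$ supported on $b$ satisfies*
$$Dp_s=P_s\varphi'(y_b),\qquad Dq_s=Q_s\varphi'(y_b),\qquad Dy_a=\Gamma_{ab}\varphi'(y_b),$$
*where $\varphi=D\Lambda_b$. Moreover,*
$$P_s\equiv\pi(\circ,u)\pi(v,s)\pmod{\mathfrak m},\qquad Q_s\equiv\pi(s,u)\ell_v\pmod{\mathfrak m^2}.$$
*A mechanism $a\neq b$ is linked to $b$ if and only if $\Gamma_{ab}\notin\mathfrak m^2$.*

By (3), each $y_e$ lies in $\mathfrak m\setminus\mathfrak m^2$. For two such series, write $y\sim\tilde y$ if $dy\wedge d\tilde y=0$. Taking $y$ as a formal coordinate shows that this means $\tilde y=h(y)$ for a series $h$ with $h(0)=0$ and $h'(0)\ne0$. In particular, $\sim$ is an equivalence relation.

**Lemma 3 (Separation of Variables).** *Let $y,y_1,\dots,y_r\in\mathfrak m\setminus\mathfrak m^2$, with $r\geq1$ and $y\not\sim y_i$ for every $i$.*

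*(a) Fix finitely many series $g_k$. The $\varphi\in\mathbb C[[t]]$ that satisfy $\varphi(y)=\sum_i\varphi_i(y_i)+\sum_k\lambda_kg_k$ for some $\varphi_i\in\mathbb C[[t]]$ and $\lambda_k\in\mathbb C$ form a finite-dimensional space.*

*(b) Let $\Theta\in\mathbb C[[z]]$. If $\Theta\,\psi(y)\in\mathbb C[[y_1]]$ for two linearly independent series $\psi$, then $\Theta=0$.*

**Lemma 4 (Linked Pairs Determine the Graph).** *Let $\mathcal G$ be reduced.*

*(a) Let $\mathcal B\subseteq\mathcal E$. If every edge outside $\mathcal B$, including every output edge, is linked to all or none of $\mathcal B$, then $|\mathcal B|\le1$.*

*(b) Take a bijection between the mechanisms of $\mathcal G$ and those of another graph, and extend it by the identity on output edges. If it preserves linked and unlinked pairs, it is induced by an isomorphism of DAGs that fixes the measured covers.*

**Lemma 5 (Distinct Mechanisms).** *If $\mathcal G$ is reduced and Conditions 1 and 2 hold, then $y_a\not\sim y_b$ for all distinct mechanisms $a,b$.*

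These lemmas give the main result. Graphs that differ only in the names of their latent covers are regarded as equal.

**Theorem 6 (Identifiability of the Causal Graph).** *Let $\mathcal G$ be reduced, and fix any relative cardinalities. There are an integer $K\ge2$ and a nonzero polynomial $\Delta$ over $\mathbb Q(n)$, in finitely many moments of the $\mu_e$, with the following property. If Condition 1 holds and $\Delta\ne0$, then every formal model of size at most $|\mathcal E|$ with the same $M_1,\dots,M_K$ has graph $\mathcal G$, including all edge directions.*

The competing model need not be generic, and its latent covers may have any cardinalities. Condition 2 implies $\Delta\neq0$.

**Corollary 7 (Exact Structural Condition).** *Let $\mathcal G$, not necessarily reduced, satisfy Conditions 1 and 2. Its reduction is the unique smallest graph that reproduces $T$. Thus $\mathcal G$ is the unique smallest such graph if and only if it is reduced. Two models that satisfy both conditions and have the same $T$ have the same reduction, whatever their sizes.*

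**Example 2.** The three graphs in (1) are distinguished from one another, although (b) and (c) are Markov equivalent. The depth and all skipping edges of the hierarchy in Example 1 are identified from its two measured covers.

Call a latent cover *nondegenerate* if it has a parent cover or its noise law has no atom at zero.

**Theorem 8 (Identifiability of Cardinalities).** *Let $\mathcal G$ be reduced and satisfy Conditions 1 and 2. Suppose a second model satisfies Condition 1, has size at most $|\mathcal E|$, and has the same $T$. Then the graphs can be identified so that $\tilde n_u=n_u$ for every latent cover $u$ that has at least two child covers and is nondegenerate in both models. If this applies to every latent cover, all laws $\mu_e$ agree after multiplying each latent cover by a scalar.*

**Theorem 9 (Consistency).** *Assume the hypotheses of Theorem 6. Let $\varepsilon_v=\Omega_v^{1/2}\xi_v$, where all coordinates of the $\xi_v$ are independent draws from a fixed law with mean zero, variance one and finite fourth moment. For every sufficiently large $B$, there is $\epsilon_0>0$ such that the following holds. For fixed $\epsilon\in(0,\epsilon_0)$ and $N\ge m^{1-1/K}$ independent samples, Algorithm 1 returns $\mathcal G$ with probability tending to one.*

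## 5 Conclusions and Future Work

For large covers with independently oriented mechanisms and generic spectra, second-order statistics determine every part of a latent causal graph that cannot be absorbed into a noise term.

Several questions remain open. The proof gives no explicit bound on $K$ or $\epsilon_0$, and Phase II is an exhaustive search that we have not tested empirically. Coefficient matrices with i.i.d. Gaussian entries are rotation invariant but have one special spectrum, and we have not determined whether they lie in the exceptional set. It would also be useful to learn the partition of the measured variables, and to combine traces with ranks when only some covers are large.

## A Appendix

### A.1 Related Work

- **Rank constraints.** Trek separation (Sullivant et al., 2010) underlies the method of Huang et al. (2022). Dong et al. (2024) allow measured variables anywhere in the graph, and Ng et al. (2024) give score-based methods. These methods use pure children and identify a Markov equivalence class.
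- **Expansion.** Anandkumar et al. (2013) avoid pure children in layered graphs, under expansion and rank conditions that make each layer larger than the one above it.
- **Non-Gaussian noise.** Adams et al. (2021) give conditions for unique identifiability, and Dai et al. (2026) characterize equivalence for arbitrary latent structure. Both use more than one covariance matrix can provide.
- **Independent mechanisms.** Condition 1 extends the postulate of Janzing et al. (2010) to a DAG. The closest work is Zscheischler et al. (2011), who connect the trace method to free probability. Their theory treats two noiseless groups and detects a common cause without recovering its structure. Janzing and Schölkopf (2018) also detect confounding through spectra.
- **Tools.** Freeness of rectangular unitarily invariant matrices over a block algebra is due to Benaych-Georges (2009). Theorem 1 is an application of standard free probability, and related equations for chains and trees appear in Reeves (2017) and Gabrié et al. (2018). Lemma 3(a) is Abel's elimination method from web geometry (Pereira and Pirio, 2015). Lemma 4 rests on theorems of Whitney and Tutte. Our contribution is the solution of the inverse problem.

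### A.2 Proof of Theorem 1

*The formal solution.* Suppose $q$ and $\gamma$ are known through degree $k$. Going down from the roots, (2) determines $\tau$ and $p$ through degree $k$. Going up from the sinks, it then determines $\gamma$ and $q$ through degree $k+1$, since each term in their equations has a factor $z$, $q$ or $\gamma$. This proves existence and uniqueness for any complex parameters. It also shows that all coefficients are polynomials in the parameters.

*Freeness.* We use two published facts.

- A Haar orthogonal matrix $O$ is asymptotically $*$-free from any independent family of uniformly bounded matrices with a limiting joint distribution. The normalized trace of $O^j$ tends to zero for $j\ne0$ (Collins and Śniady, 2006).
- Operator-valued moments are sums of free cumulants over noncrossing partitions. Mixed cumulants of free elements vanish, and cumulants of matrices of elements are computed entrywise (Mingo and Speicher, 2017, Chapter 9).

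Condition on the $S_e$ and $\Omega_v$. Embed every matrix as a block of a square matrix of order $\sum_vd_v$. Let $\Pi_v$ be the projection onto cover $v$, let $\mathcal D$ be the span of the $\Pi_v$, and put $E(M)=\sum_vd_v^{-1}\operatorname{Tr}(\Pi_vM)\Pi_v$. Let $\mathcal A$ be the $*$-algebra generated by the $S_e,\Omega_v,\Pi_v$. We may pass to a subsequence along which its traces converge, because the limit found below does not depend on the subsequence.

The two ends of an edge are different covers. Hence the $A_e$ are jointly distributed as $O_eS_eO_e^\top$, where the $O_e$ are block diagonal with independent Haar blocks.

Apply the first fact inside the $v$th diagonal block. It shows that each Haar block is asymptotically free over $\mathcal D$ from the algebra generated by $\mathcal A$ and all other Haar blocks. So $\mathcal A$ and the $O_e$ are jointly free over $\mathcal D$ in the limit. Each $O_e$ is then centered and commutes with $\mathcal D$. An alternating product of centered elements of $\mathcal A$ and the $O_e\mathcal AO_e^\top$ is therefore an alternating product of centered elements of the original free family. Thus the $A_e$ and $\Omega=\bigoplus_v\Omega_v$ are free over $\mathcal D$ in the limit.

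*Cumulants.* For an edge $e=(u\to v)$ of $\mathcal G$, we have $A_e=\Pi_vA_e\Pi_u$ with $u\ne v$. Its only nonzero cumulants are therefore the alternating ones of even length:

$$\kappa_{2j}(A_e,A_e^\top,\dots)=\alpha_j\Pi_v,\qquad\kappa_{2j}(A_e^\top,A_e,\dots)=\beta_j\Pi_u .$$

Cyclicity of the trace gives $n_v\alpha_j=n_u\beta_j$. Define

$$c_{e,j}=\frac{n_v\alpha_j}{(n_un_v)^j},\qquad c_{\circ v,j}=\frac{\kappa_j(\mu_{\circ v})}{n_v^{j-1}},$$

where $\kappa_j(\mu_{\circ v})$ is the scalar free cumulant. The moment–cumulant formula is triangular, which proves part 1. Each $c_{e,1}$ is a positive multiple of the mean of $\mu_e$.

*The equations.* Put $A=\sum_eA_e$ and extend $Z$ by zero. The covariance of all variables is $C=(1-A)^{-1}\Omega(1-A)^{-\top}$. Consider

$$J=\begin{pmatrix}A&\Omega\\Z&A^\top\end{pmatrix}.$$

This matrix is nilpotent at $z=0$, so $\sum_kJ^k$ is a formal series in $z$. Its upper right block is $\sum_kC(ZC)^k$.

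Apply $E$ to each of the four blocks of $\sum_kJ^k$, and write the limit as $g=\sum_v\Pi_v\otimes g_v$, with $g_v$ a $2\times2$ matrix. Put $p_v=n_v(g_v)_{12}$ and $q_v=n_v(g_v)_{21}$. Then $q_v(0)=0$ and $p_x=\partial T/\partial z_x$.

Sorting noncrossing partitions by their first block gives

$$g=1+Rg,\qquad R=\sum_{j\ge1}\kappa_j(Jg,\dots,Jg,J).$$

By freeness, $R$ is a sum of separate contributions.

- The matrix $Z$ contributes $z_v$ to entry $21$ at $v$.
- The noise contributes $\sum_j\kappa_j(\mu_{\circ v})(g_v)_{21}^{j-1}=\Lambda_{\circ v}'(q_v)$ to entry $12$ at $v$.
- An edge $e=(u\to v)$ contributes $\sum_j\alpha_j(g_u)_{12}^j(g_v)_{21}^{j-1}=p_u\Lambda_e'(y_e)$ to entry $12$ at $v$. It contributes $\sum_j\beta_j(g_v)_{21}^j(g_u)_{12}^{j-1}=q_v\Lambda_e'(y_e)$ to entry $21$ at $u$.

Hence $R_v=\begin{pmatrix}0&\tau_v\\\gamma_v&0\end{pmatrix}$, and $g_v=(1-R_v)^{-1}$ gives (2). ∎

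### A.3 Proof of Lemma 2

(a) Equations (2) say exactly that

$$\sum_xz_xp_x+\sum_{e=(u\to v)}\Lambda_e(p_uq_v)-\sum_v\big[n_v\log(1-\tau_v\gamma_v)+\tau_vq_v+\gamma_vp_v\big]$$

is stationary in $p,q,\tau,\gamma$. At the solution, this expression vanishes for $z=0$ and has derivative $p_x$ in $z_x$. So $T$ exists and equals it. Now apply $D$. By stationarity, the terms containing $Dp,Dq,D\tau,D\gamma$ cancel, which leaves the stated formula.

The same argument gives $\partial T/\partial c_{e,j}=y_e^j/j\in\mathfrak m^j$. Thus $M_k$ involves only the $c_{e,j}$ with $j\le k$.

(b) From (2),

$$Dp_s=\frac{n_s(D\tau_s+\tau_s^2D\gamma_s)}{(1-\tau_s\gamma_s)^2},\qquad Dq_s=\frac{n_s(D\gamma_s+\gamma_s^2D\tau_s)}{(1-\tau_s\gamma_s)^2}.$$

Write $\sigma_e=\Lambda_e'(y_e)+y_e\Lambda_e''(y_e)$, which has constant term $c_{e,1}$. Then

$$\begin{aligned}D\tau_s&=\sum_{e=(r\to s)}\big[\sigma_eDp_r+p_r^2\Lambda_e''(y_e)Dq_s\big]+\mathbf 1_{s=v}\,p_u\varphi'(y_b),\\ D\gamma_s&=\sum_{e=(s\to w)}\big[\sigma_eDq_w+q_w^2\Lambda_e''(y_e)Dp_s\big]+\mathbf 1_{s=u}\,q_v\varphi'(y_b).\end{aligned}$$

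Substitution gives a linear system over $\mathbb C[[z]]$ for $(Dp,Dq)$. Its matrix does not depend on $D$, and its inhomogeneous term is $\varphi'(y_b)$ times a fixed vector.

In the equations for $Dq$, the coefficients of $Dp$ lie in $\mathfrak m^2$. Order the $Dq_s$ from the sinks up, followed by the $Dp_s$ from the roots down. Modulo $\mathfrak m$ the matrix is then unitriangular, so it is invertible. This gives $P_s$ and $Q_s$, with $P_\circ=0$. It also gives $Q_s\in\mathfrak m$ and

$$\begin{aligned}Q_s&\equiv n_s\Big(\sum_{s\to w}c_{sw,1}Q_w+\mathbf 1_{s=u}\,\ell_v\Big)&&\pmod{\mathfrak m^2},\\ P_s&\equiv n_s\Big(\sum_{r\to s}c_{rs,1}P_r+\mathbf 1_{s=v}\,\pi(\circ,u)\Big)&&\pmod{\mathfrak m}.\end{aligned}\tag{5}$$

The stated path sums solve these recursions. Finally, for $a=(r\to s)$,

$$\Gamma_{ab}=q_sP_r+p_rQ_s\equiv\pi(\circ,u)\pi(v,r)\,\ell_s+\pi(\circ,r)\pi(s,u)\,\ell_v\pmod{\mathfrak m^2}.$$

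The first term is nonzero exactly when $v\preceq r$, and the second exactly when $s\preceq u$. By acyclicity, at most one of these holds. One holds exactly when $a$ and $b$ are linked. ∎

### A.4 Proof of Lemma 3

Let $\mathbb K$ be the fraction field of $\mathbb C[[z]]$. For each $i$, the differentials $dy$ and $dy_i$ are independent over $\mathbb K$. So there is a vector field $\xi_i$, with coefficients in $\mathbb K$, such that $\xi_iy_i=0$ and $\xi_iy=1$.

(a) Consider identities of the form

$$\sum_ja_j\varphi^{(j)}(y)=\sum_{i\le r}\sum_ja_{ij}\varphi_i^{(j)}(y_i)+\sum_k\lambda_kg_k .$$

Here all sums are finite, the coefficients $a_j,a_{ij}\in\mathbb K$ do not depend on $(\varphi,\varphi_i,\lambda_k)$, and some $a_j$ is nonzero. The given identity has this form.

Let $\mathbf a$ be the vector that lists the $a_{rj}$ and the $g_k$. The vectors $\mathbf a,\xi_r\mathbf a,\xi_r^2\mathbf a,\dots$ are linearly dependent over $\mathbb K$. Hence some operator $\xi_r^d+\sum_{l<d}b_l\xi_r^l$, with $b_l\in\mathbb K$, kills $\mathbf a$.

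Apply this operator to the identity. Since $\xi_r$ kills every series in $y_r$, the terms in $\varphi_r$ and $\lambda_k$ disappear. The other terms keep their form, and the leading coefficient on the left is unchanged.

After $r$ steps, every admissible $\varphi$ satisfies one equation $\sum_{j\le d}a_j\varphi^{(j)}(y)=0$, of some order $d$, with $a_d\ne0$. The Wronskian of any $d+1$ solutions vanishes at $t=y$, and hence in $\mathbb C[[t]]$. So these solutions are linearly dependent.

(b) Call the two series $\psi_1,\psi_2$. If $\Theta\neq0$, then $(\psi_1/\psi_2)(y)$ is a quotient of series in $y_1$. Applying $\xi_1$ gives $(\psi_1/\psi_2)'=0$, which contradicts their independence. ∎

### A.5 Proof of Lemma 4

We use two classical results about a simple 3-connected graph (Oxley, 2011, Chapters 5 and 8).

- **Whitney.** Every isomorphism from its cycle matroid to that of a loopless graph without isolated vertices is induced by a graph isomorphism.
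- **Tutte.** Its cycle matroid is 3-connected. In terms of the space $\mathcal Z$ of circulations, this gives
$$\dim(\mathcal Z|_{\mathcal B})-\dim\{f\in\mathcal Z:\operatorname{supp}f\subseteq\mathcal B\}\ge2\tag{6}$$
whenever the edge set $\mathcal B$ and its complement each have at least two elements.

Every edge of Definition 2 lies on a route. A set of pairwise linked edges is totally ordered by ancestry, so it extends to a route. By acyclicity, no further edge is linked to all edges of a route. Thus the routes are exactly the maximal sets of pairwise linked edges.

The indicator vectors of routes span the flows that are conserved at every cover. Indeed, adding a large multiple of the sum of all routes makes such a flow nonnegative, and a nonnegative flow in a DAG decomposes into paths.

Form $\mathcal G^+$ from the graph of Definition 2 by adding a complete graph on $\circ$ and the terminals. Its circulation space is determined by the routes and by conservation at the terminals.

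The graph $\mathcal G^+$ is simple, and we claim that it is 3-connected. Delete two vertices.

- If $\circ$ remains, it is adjacent to every remaining vertex.
- If $\circ$ and a terminal are deleted, the connected graph $\mathcal G$ is still joined to the clique of remaining terminals, because $|\mathbf X|\ge2$.
- If $\circ$ and a cover $v$ are deleted, each component of $\mathcal G-v$ contains a measured cover, and so is joined to the clique of terminals.

(a) Suppose $|\mathcal B|\ge2$, and let $\rho_0,\rho$ be routes that meet $\mathcal B$. Every edge of these routes outside $\mathcal B$ is linked to all of $\mathcal B$. So the edges of $(\rho_0\setminus\mathcal B)\cup(\rho\cap\mathcal B)$ are pairwise linked. An additional edge linked to all of them would extend $\rho_0$ if it were outside $\mathcal B$, and would extend $\rho$ if it were inside. This set is therefore a route.

It follows that $\mathbf 1_{\rho\cap\mathcal B}-\mathbf 1_{\rho_0\cap\mathcal B}$ is the difference of two routes with the same output edge. It is thus a circulation supported in $\mathcal B$. Since $\mathcal Z|_{\mathcal B}$ lies in the span of the vectors $\mathbf 1_{\rho\cap\mathcal B}$, the left side of (6) is at most one. This is a contradiction.

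(b) The bijection preserves routes. Extended by the identity on the added clique, it therefore preserves circulations, and hence the cycle matroid of $\mathcal G^+$. By Whitney's theorem, it is induced by an isomorphism of undirected graphs.

This isomorphism fixes each edge of a clique with at least three vertices, so it fixes $\circ$ and each $\bar x$. It fixes the output edges, so it fixes each $x$. It maps routes to routes, which all start at $\circ$, so it preserves directions. ∎

### A.6 Proof of Lemma 5

Let $\mathcal B$ be a class of mechanisms under $\sim$, and take $a,b\in\mathcal B$, with $y_a=h(y_b)$. Their linear parts are proportional. By (3), $a$ and $b$ are linked to the same output edges.

Let $e\in\mathcal E\setminus\mathcal B$. Apply a derivation supported on $e$, with $D\Lambda_e=\varphi$, to $y_a=h(y_b)$. Lemma 2(b) gives

$$\big(\Gamma_{ae}-h'(y_b)\Gamma_{be}\big)\varphi'(y_e)=(Dh)(y_b).$$

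By (4), $\varphi$ is arbitrary, so Lemma 3(b) gives $\Gamma_{ae}=h'(y_b)\Gamma_{be}$. Since $h'(0)\ne0$, Lemma 2(b) shows that $e$ is linked to both of $a,b$ or to neither. Lemma 4(a) now gives $|\mathcal B|=1$. ∎

### A.7 Proof of Theorem 6

First assume Condition 2. Consider a formal model of size at most $|\mathcal E|$ with $\tilde T=T$, and mark its quantities with tildes.

*Step 1: The mechanisms correspond.* For $D$ supported on $b$ in the true model, Lemma 2(a) applied to both models gives

$$(D\Lambda_b)(y_b)=\sum_{e\in\tilde{\mathcal E}}(D\tilde\Lambda_e)(\tilde y_e)-\sum_v(D\tilde n_v)\log(1-\tilde\tau_v\tilde\gamma_v).\tag{7}$$

By (4), $D\Lambda_b$ ranges over an infinite-dimensional space. Lemma 3(a) then forces $y_b\sim\tilde y_e$ for some $e$. By Lemma 5, different mechanisms $b$ require different $e$. Since $|\tilde{\mathcal E}|\le|\mathcal E|$, we obtain a bijection. Use it to identify the two sets of mechanisms, and write $\tilde y_e=h_e(y_e)$.

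*Step 2: The linked pairs correspond.* Let $\mathcal R$ be the space of tuples of series $\psi_e$ and scalars $\lambda_v$ with

$$\sum_e\psi_e(y_e)=\sum_v\lambda_v\log(1-\tilde\tau_v\tilde\gamma_v).$$

By Lemmas 3(a) and 5, each $\psi_e$ lies in a fixed finite-dimensional space. So $\mathcal R$ is finite-dimensional.

Fix $b$. The derivations supported on $b$ form a complex vector space. By (7), the map

$$D\longmapsto\Big(\big((D\tilde\Lambda_e)\circ h_e-D\Lambda_e\big)_e,\ (D\tilde n_v)_v\Big)$$

is a linear map from this space to $\mathcal R$. Call its kernel $\mathcal K_b$. Since $\mathcal K_b$ has finite codimension, the series $\varphi=D\Lambda_b$ with $D\in\mathcal K_b$ still form an infinite-dimensional space.

Every $D\in\mathcal K_b$ is supported on $b$ in the competing model as well, with $D\tilde\Lambda_b=\varphi\circ h_b^{-1}$. For $a\ne b$, apply $D$ to $\tilde y_a=h_a(y_a)$ and use Lemma 2(b) in both models:

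$$\left(\frac{\tilde\Gamma_{ab}}{h_b'(y_b)}-h_a'(y_a)\Gamma_{ab}\right)\varphi'(y_b)=(Dh_a)(y_a).$$

By Lemma 3(b), the bracket vanishes. Hence, for all $a\ne b$,

$$\tilde\Gamma_{ab}=h_a'(y_a)\,h_b'(y_b)\,\Gamma_{ab},\qquad\text{and}\qquad Dh_a=0\ \text{ for all }D\in\mathcal K_b.\tag{8}$$

Both factors $h'$ are units, so the two models have the same linked pairs of mechanisms. The linear parts of $y_e$ and $\tilde y_e$ are proportional, so by (3) the links to output edges agree too. Two output edges are never linked. Lemma 4(b) gives $\tilde{\mathcal G}=\mathcal G$.

*Step 3: One polynomial and finitely many traces suffice.* Fix a graph $\tilde{\mathcal G}\ne\mathcal G$ of size at most $|\mathcal E|$. Treat its parameters, and one further variable $\zeta$, as unknowns. Impose the coefficient equations of $\tilde T=T$. Also impose $\zeta W=1$, where $W$ is the product of the quantities that Definition 4 requires to be nonzero.

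These are countably many polynomial equations over the countable field $\mathbb L=\mathbb Q(n)(c)$ generated by the true parameters. By Steps 1 and 2, they have no complex solution.

They must therefore generate the unit ideal. Otherwise, the quotient by a maximal ideal containing them would be a countable field extension of $\mathbb L$. Such a field embeds in $\mathbb C$ over $\mathbb L$, which would give a solution.

Write $1$ as a combination of finitely many of the equations, and clear denominators. This expresses a nonzero polynomial $\Delta_{\tilde{\mathcal G}}\in\mathbb Q(n)[c]$ as a polynomial combination of these equations. The $c_{e,j}$ are algebraically independent, so the identity holds for all values of $c$. Whenever $\Delta_{\tilde{\mathcal G}}(c)\ne0$, these finitely many equations have no solution.

There are finitely many graphs $\tilde{\mathcal G}$. Let $\Delta$ be the product of their polynomials, rewritten in the moments by Theorem 1. Let $K\ge2$ bound the degrees in $z$ of all coefficients used. ∎

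### A.8 Proof of Corollary 7

Suppose a latent component $H$ is absorbed into $\varepsilon_v$. The new noise covariance is bounded and independent of the remaining rotations. Theorem 1, applied to $H\cup\{v\}$ with $v$ measured, shows that its eigenvalue distribution converges.

The $j$th moment of the limit equals the $j$th moment of $\mu_{\circ v}$ plus a polynomial over $\mathbb Q(n)$. That polynomial involves only lower moments of $\mu_{\circ v}$ and moments of the deleted mechanisms. This triangular substitution preserves algebraic independence.

The reduction is therefore connected, satisfies both conditions, and has the same $T$. Theorem 6 makes it the unique smallest graph that reproduces $T$. If $\mathcal G$ is not reduced, its reduction is strictly smaller. The last assertion follows because the unique smallest graph depends only on $T$. ∎

### A.9 Proof of Theorem 8

Use the identification from Appendix A.7. For a mechanism, put $f_e=y_e\Lambda_e'(y_e)$. For the output edge $e$ of $x$, put $q_{\bar x}=z_x$ and $f_e=y_e=p_xz_x$. By (2),

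$$F_v:=\sum_{e\text{ into }v}f_e=\tau_vq_v=\gamma_vp_v=\sum_{e\text{ out of }v}f_e,\qquad p_vq_v=F_v(n_v+F_v).\tag{9}$$

Both $f_e$ and $\tilde f_e$ are series in $y_e$ with nonzero linear term. They agree on output edges, since $\tilde p_x=\partial T/\partial z_x=p_x$.

*Step 1: Independent variations.* A *probe at* $b$ is an operator $\delta=\varphi'(y_b)^{-1}D$, with $D\in\mathcal K_b$ and $\varphi=D\Lambda_b\ne0$. For $e\ne b$, it kills the coefficients of $\Lambda_e$, $\tilde\Lambda_e$ and $h_e$, by the definition of $\mathcal K_b$ and (8). It therefore acts on $f_e,\tilde f_e,\tilde y_e$ by the ordinary chain rule in $y_e$. The operators $z_x\partial/\partial z_x$ do so for every edge.

For each cover $v$, let $\delta_v^+$ be a probe at $\circ\to v$. If $v$ is latent, let $\delta_v^-$ be a probe at an edge leaving $v$. If $x$ is measured, put $\delta_x^-=\delta_{\bar x}^-=z_x\partial/\partial z_x$.

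Write $\delta\log g=\delta g/g$. Let $[\,\cdot\,]\in\mathbb C(z)$ denote the constant term in $\theta$ after substituting $z\mapsto\theta z$. By (3) and Lemma 2(b), the logarithmic derivatives of $p_s$ and $q_s$ under these operators have no pole at $\theta=0$. For covers $s$, they satisfy

$$[\delta_a^+\log q_s]=0,\qquad[\delta_a^+\log p_s]\ne0\iff a\preceq s,\qquad[\delta_v^-\log q_s]\ne0\iff s\preceq v.$$

Among these operators, only $z_x\partial/\partial z_x$ acts nontrivially on $q_{\bar x}$.

Let $a$ range over any set of covers. Let $v$ range over a set of children of one cover, possibly including its terminal. Apply the operators $(\delta_a^+,\delta_v^-)$ to $(\log p_a,\log q_v)$ and take constant terms. The resulting matrix is block triangular, and its diagonal blocks are triangular with nonzero diagonals. So it is invertible, and the same holds before taking constant terms.

*Step 2: $\tilde f_e=f_e$ on every edge.* Fix a cover $u$. Let $S$ be the set of edges at $u$, including its noise edge and any output edge. Take the $|S|-1$ operators $\delta_a^+$ and $\delta_v^-$, where $a$ ranges over its parent covers and $v$ over its children, including any terminal. None is a probe at an edge of $S$.

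We claim that the matrix $([\delta\log y_e])_{\delta,\,e\in S}$ has independent rows. Suppose a combination of its rows vanishes. The noise edge shows that the combination kills $\log q_u$. The other incoming edges then show that it kills every $\log p_a$. By (5), $[\delta\log p_u]$ is a fixed linear combination of the $[\delta\log p_a]$; for $z_x\partial/\partial z_x$, all these terms are zero. So the combination kills $\log p_u$. The outgoing edges then show that it kills every $\log q_v$. By Step 1, the combination is trivial.

Hence $(\delta\log y_e)$ has a one-dimensional kernel. Differentiating the conservation law (9) in each model gives two vectors in this kernel, with entries

$$\pm\, y_e\frac{df_e}{dy_e}\qquad\text{and}\qquad\pm\, y_e\frac{d\tilde f_e}{dy_e}.$$

Thus $d\tilde f_e/df_e$ is the same for all $e\in S$. This common value is a series in $y_e$ for at least two different mechanisms, so it is constant by Lemma 5. Since $\mathcal G$ is connected, the constant is the same at all covers. It equals one on output edges. Therefore $\tilde f_e=f_e$ and $\tilde F_u=F_u$ everywhere.

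*Step 3: The scale of $u$.* Let $u$ be latent, with distinct children $v,w$. Put $\eta_e=y_eh_e'(y_e)/h_e(y_e)$, a series in $y_e$ with constant term one. We have $\tilde y_{uv}/\tilde y_{\circ v}=\tilde p_u=\tilde y_{uw}/\tilde y_{\circ w}$. For $\delta\in\{\delta_u^+,\delta_v^-,\delta_w^-\}$, logarithmic differentiation gives

$$(\eta_{uv}-\eta_{uw})\,\delta\log p_u+(\eta_{uv}-\eta_{\circ v})\,\delta\log q_v-(\eta_{uw}-\eta_{\circ w})\,\delta\log q_w=0.$$

By Step 1, the four series $\eta$ are equal. By Lemma 5 they are constant, and hence equal to one. The four series $h_e$ are therefore linear, so $\tilde p_u=\alpha_up_u$ for a constant $\alpha_u$. By (3), $\alpha_u>0$.

*Step 4: The cardinality of $u$.* Suppose first that $u$ has a parent cover $a$. By (9),

$$\alpha_u\frac{h_{\circ u}(q_u)}{q_u}=\frac{\tilde n_u+F_u}{n_u+F_u}.\tag{10}$$

The probe $\delta=\delta_a^+$ kills $n_u$, $\tilde n_u$ and the coefficients of $h_{\circ u}$. By the constant term of (10), it also kills $\alpha_u$. Lemma 2(b) gives $\delta q_u\in\mathfrak m^2$, so $\delta$ sends the left side of (10) into $\mathfrak m^2$.

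It sends the right side to $(n_u-\tilde n_u)\,\delta F_u/(n_u+F_u)^2$. By (9) and Lemma 2(b), $\delta F_u$ has the nonzero linear part $\pi(a,u)\ell_u/n_u$. Hence $\tilde n_u=n_u$.

Now suppose $u$ is a root. Its equations in (2) are those of a single measured cover with weight $\gamma_u$. Theorem 1 for that one-cover graph gives

$$p_u=n_u\sum_{j\ge1}\gamma_u^{j-1}\int\lambda^j\,d\mu_{\circ u}.$$

Since $\tilde\gamma_u=F_u/\tilde p_u=\gamma_u/\alpha_u$, we obtain

$$\tilde n_u\int\lambda^j\,d\tilde\mu_{\circ u}=n_u\int(\alpha_u\lambda)^j\,d\mu_{\circ u}\qquad(j\ge1).$$

Both laws have compact support. So $\tilde n_u\tilde\mu_{\circ u}$ agrees on $(0,\infty)$ with the dilation of $n_u\mu_{\circ u}$ by $\alpha_u$. Neither has an atom at zero, so their total masses $\tilde n_u$ and $n_u$ are equal.

*Step 5: The spectra.* Suppose Steps 3 and 4 apply to every latent cover. Put $\alpha_v=1$ for measured covers and for $\circ$. Then (9) gives $\tilde q_v=q_v/\alpha_v$ for all $v$. From $\tilde f_e=f_e$ we get $\tilde c_{e,j}=(\alpha_v/\alpha_u)^jc_{e,j}$ for $e=(u\to v)$. This is exactly the effect of multiplying each $V_v$ by $\sqrt{\alpha_v}$. The $c_{e,j}$ determine the compactly supported law $\mu_e$. ∎

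### A.10 Proof of Theorem 9

Kong and Valiant (2017, Theorem 1) consider $N$ independent samples of a linear transform, by a square matrix, of $d$ i.i.d. standardized coordinates with finite fourth moment. With probability at least $1-\delta$, their estimate of the trace of the $k$th power of the covariance has relative error at most

$$\frac{C}{\sqrt\delta}\max\left(\frac{d^{k/2-1}}{N^{k/2}},\ \frac{d^{1/4-1/(2k)}}{\sqrt N},\ \frac1{\sqrt N}\right),$$

where $C$ depends only on $k$ and the fourth moment.

Condition on the model matrices. Apply this bound to the rows of $YZ^{1/2}$, padded with zeros to dimension $d=\sum_vd_v=O(m)$. For $k\le K$ and $N\ge m^{1-1/K}$, the maximum is $O(m^{-1/4})$. Together with Theorem 1, this shows that every Phase I estimate converges in probability to $M_k(z)$. The values on the grid determine $M_1,\dots,M_K$.

Take $B$ large enough to admit $\mathcal G$ and its true parameters of order at most $K$. For each other graph of size at most $|\mathcal E|$, the grid values allowed in Phase II form a compact set. Every allowed parameter vector defines a formal model, because its $n_v$ and $c_{e,1}$ are positive. By Theorem 6, none of these finitely many sets contains the true values. Choose $\epsilon_0>0$ so that all of them are at distance at least $2\epsilon_0$ from the true values, in the maximum norm.

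With probability tending to one, all estimation errors are below $\epsilon$. On that event, $\mathcal G$ passes the test and no other graph of at most its size does. ∎
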